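\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\Proof{\par\noindent{\bf Proof: }}
\def\Done{\hfill\rule{0.5em}{0.5em}\par\medskip}
\def\Q{\mathbb{Q}}
\def\LLi{\mbox{\bf {\L}L}_{\mathbf{i}}}
\def\CLi{\mathbf{CL}_{\mathbf{i}}}
\def\LP{\mathbf{L}_{\Pi}}
\def\Gen#1{\langle #1\rangle}
\DeclareMathOperator{\fin}{fin}

\title{In (Dual) Hoops, Division Makes Implicit Definitions Explicit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Arthan and Oliva proved that the equation $y = y \to x$, which defines $x/2$,
has at most one solution in any hoop. We characterise all systems of equations
that determine an unknown uniquely in every hoop. They are the systems that
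force the unknown to equal a fixed term in the hoop operations and the
divisions $x/n$, evaluated in an extension where these divisions exist.
Division by every prime is needed. As a consequence, intuitionistic
{\L}ukasiewicz logic extended with division by a set of primes has Craig
interpolation exactly when that set contains all the primes.
\end{abstract}

\section{Introduction}\label{sec:intro}

(First, a word on conventions. We keep the dual notation of~\cite{AO}: hoops
are written additively, $0$ stands for truth, and larger elements are logically
stronger. Readers who write hoops multiplicatively should reverse the order and
read ``filter'' for ``ideal'' and ``root'' for ``division''.)

In {\L}ukasiewicz logic, truth values are numbers, conjunction is truncated
addition and implication is truncated subtraction. Continuous logic~\cite{BYP}
has a further connective that divides a truth value by two. The intuitionistic
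counterparts of these logics are modelled by hoops. Elements of a hoop need not
behave like numbers, so the half of $x$ has to be specified by an equation,
namely $y = y \to x$. With the help of Prover9, Arthan and Oliva~\cite{AO}
showed that this equation has at most one solution in any hoop. They also
obtained one-sided versions~\cite[Theorem 2]{AOcoops}: when $x/2$ exists,
$y \ge y \to x$ implies $y \ge x/2$, and $y \le y \to x$ implies $y \le x/2$.

Which other equations have this uniqueness property? We first show that
$y = f(y)$ has it for every order-reversing polynomial function $f$ on a hoop.
In particular $y = (n-1)y \to x$ has at most one solution, which we call $x/n$.
Call a hoop \emph{rational} if all these solutions exist, and call a term
\emph{rational} if it is built from $0$, $+$, $\to$ and the divisions. We will
see that every hoop embeds in a rational one. Our main result,
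Theorem~\ref{thm:main}, says that division accounts for every equational
uniqueness law of the class of hoops:
\begin{quote}
A set of equations $\Sigma(\bar x, y, \bar z)$, with auxiliary unknowns
$\bar z$, determines $y$ from $\bar x$ in every hoop iff there is a rational
term $t(\bar x)$ such that $\Sigma$ implies $y = t(\bar x)$ in every rational
hoop.
\end{quote}
The theorem also covers one-sided laws. If two systems sharing only the
parameters $\bar x$ imply $y \ge y'$ in every hoop, then a rational term in
$\bar x$ lies between $y$ and $y'$.

The closest earlier results concern classical {\L}ukasiewicz logic and its
models, the MV-algebras. Baaz and Veith~\cite{BV} showed that division restores
interpolation for that logic. Caicedo~\cite{Caicedo} showed that the resulting
logic has no new implicit connectives. Carai, Kurtzhals and
Moraschini~\cite[Theorem 13.21]{CKM} proved that MV-algebras with division form
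the \emph{Beth companion} of MV-algebras, the expansion in which all implicit
operations become explicit. In their terminology, we identify the Beth
companion of hoops. The additional difficulty is that hoops, unlike
MV-algebras, need not be subdirect products of chains.

Section~\ref{sec:logics} introduces logics with division.
Section~\ref{sec:semantics} develops their semantics and proves uniqueness for
order-reversing equations. Section~\ref{sec:amalgams} contains the main
construction, an amalgam of two hoops over a rational subhoop in which only the
unavoidable inequalities between them hold. Section~\ref{sec:main} deduces the
main theorem, and Section~\ref{sec:consequences} applies it to the solution of
equations and to interpolation. Section~\ref{sec:final} discusses related work
and the origins of the methods.

\section{The Logics}\label{sec:logics}

We start from intuitionistic {\L}ukasiewicz logic, $\LLi$, as presented
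in~\cite{AO}. Formulas are built from variables and $1$ (falsehood) using
$\otimes$ and $\multimap$; we treat $0$ as an abbreviation for $1 \multimap 1$.
Sequents have the form $\Gamma \vdash \varphi$, with $\Gamma$ a finite multiset.
The rules are
\[
\frac{\Gamma, \varphi \vdash \psi}{\Gamma \vdash \varphi \multimap \psi}
\qquad
\frac{\Gamma \vdash \varphi \quad \Delta \vdash \varphi \multimap \psi}
     {\Gamma, \Delta \vdash \psi}
\]
\[
\frac{\Gamma \vdash \varphi \quad \Delta \vdash \psi}
     {\Gamma, \Delta \vdash \varphi \otimes \psi}
\qquad
\frac{\Gamma \vdash \varphi \otimes \psi \quad \Delta, \varphi, \psi \vdash \chi}
     {\Gamma, \Delta \vdash \chi}
\]
and the axiom schemata are
\[
\Gamma, \varphi \vdash \varphi, \qquad
\Gamma, 1 \vdash \varphi, \qquad
\Gamma, \varphi \otimes (\varphi \multimap \psi)
   \vdash \psi \otimes (\psi \multimap \varphi).
\]

Write $n\varphi$ for the conjunction of $n$ copies of $\varphi$. For a set
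$\Pi$ of primes, the logic $\LP$ extends $\LLi$ with a connective $\varphi/p$
for each $p \in \Pi$, governed by the schemata
\[
\Gamma,\ p(\varphi/p) \vdash \varphi, \qquad\qquad
\Gamma,\ (p-1)(\varphi/p) \multimap \varphi \vdash \varphi/p.
\]
The choice $\Pi = \{2\}$ gives the intuitionistic continuous logic $\CLi$
of~\cite{AO}.

A logic has \emph{Craig interpolation} if, whenever it proves
$\varphi \vdash \psi$, it proves $\varphi \vdash \chi$ and $\chi \vdash \psi$
for some $\chi$ whose variables all occur in both $\varphi$ and $\psi$.
Theorem~\ref{thm:craig} will determine which of the logics $\LP$ have this
property.

\section{Algebraic Semantics}\label{sec:semantics}

\begin{Definition}
A \emph{hoop} is a partially ordered commutative monoid $(H, 0, +)$, with least
element $0$ and a binary operation $\to$, such that $x + y \ge z$ iff
$x \ge y \to z$, and such that $x \ge y$ implies $x = y + z$ for some $z$.
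A \emph{bounded} hoop has in addition a constant $1$ naming a greatest element.
\end{Definition}

Sums and multiples bind more tightly than $\to$. We use the following standard
facts freely; see~\cite{BF}. Hoops form a variety in the signature
$(0, +, \to)$. We have $x \to y \le y$, and $x \ge y$ iff $x \to y = 0$. The
element $x \vee y = x + (x \to y)$ is the least upper bound of $x$ and $y$. An
\emph{ideal} is a downward closed submonoid, and $\Gen{X}$ denotes the ideal
generated by $X$. Congruences correspond to ideals: $x \equiv y$ modulo $I$ iff
$x \to y$ and $y \to x$ lie in $I$.

If $A$ is a subhoop of $B$, $I$ is an ideal of $B$ and $K$ is an ideal of $A$
containing $I \cap A$, then
\begin{equation}\label{eq:cep}
\Gen{I \cup K} \cap A = K.
\end{equation}
Indeed, if $a \in A$ and $a \le i + k$ with $i \in I$ and $k \in K$, then
$k \to a \in I \cap A \subseteq K$, and $a \le k + (k \to a)$.

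A totally ordered abelian group $G$ gives hoops $G_{\ge 0}$ and $G_{[0,u]}$,
for $u \ge 0$. In both, $x \to y = \max(y - x, 0)$; in the second, addition is
capped at $u$. We call a hoop isomorphic to one of these a \emph{segment}.
We rely on two published structure theorems.
\begin{description}
\item[(S1)] The segments are exactly the totally ordered hoops that satisfy the
Wajsberg identity $(x \to y) \to y = (y \to x) \to x$~\cite{BF,Chang}. In
particular, subhoops and ultraproducts of segments are segments.
\item[(S2)] A subdirectly irreducible hoop is the union of subhoops $T$ and $F$
with $T \cap F = \{0\}$, where $T$ is a non-zero ideal and a segment, and
$t + f = t \to f = f$ and $f \to t = 0$ for $t \in T$ and
$f \in F \setminus \{0\}$ (Blok and Ferreirim~\cite{BF}).
\end{description}
Every segment embeds in some $G_{[0,u]}$ with $G$ divisible and $u > 0$. To see
this, pass to the divisible hull and, in the uncapped case, use the
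lexicographic product $\Q \times G$ with $u = (1, 0)$.

For a segment $T$, let $T^\infty$ be the totally ordered hoop obtained by
adjoining a new greatest element $\infty$. Thus $\infty + s = \infty$ and
$\infty \to s = 0$ for all $s \in T^\infty$, while $t \to \infty = \infty$ for
$t \in T$. We call the elements of $T$ \emph{finite}.

\begin{Definition}
A \emph{valuation} of a hoop $H$ in a segment $T$ is a monoid homomorphism
$\sigma : H \to T^\infty$ such that
$\sigma(x \to y) = \sigma(x) \to \sigma(y)$ whenever $\sigma(x \to y)$ is
finite. We put $\ker\sigma = \sigma^{-1}(0)$ and $\fin\sigma = \sigma^{-1}(T)$.
\end{Definition}

A valuation is monotone, since $x \ge y$ gives $x = y + z$. Hence
$\ker\sigma \subseteq \fin\sigma$ are ideals, and $\sigma$ is constant on the
classes modulo $\ker\sigma$. As $x \to y \le y$, the equation
$\sigma(x \to y) = \sigma(x) \to \sigma(y)$ holds whenever $\sigma(y)$ is
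finite. So $\sigma$ restricts to a hoop homomorphism $\fin\sigma \to T$, and
\begin{equation}\label{eq:strict}
0 < \sigma(x \to y) < \infty
\quad\mbox{iff}\quad
\sigma(x) < \sigma(y) < \infty.
\end{equation}

We will construct valuations in three ways. First, the \emph{indicator} of an
ideal $I$, equal to $0$ on $I$ and $\infty$ elsewhere, is a valuation in any
segment. Second, suppose we have valuations $\sigma_i$ of $H$ in segments $T_i$
and an ultrafilter on the index set. The ultraproduct of the $T_i^\infty$ is
$T^\infty$, where $T$ is the ultraproduct of the $T_i$. By {\L}o\'s's theorem,
$x \mapsto [\sigma_i(x)]$ is a valuation in $T$, the \emph{limit} of the
$\sigma_i$. The third construction is the following.

\begin{Lemma}\label{lem:exist}
If $I$ is an ideal of a hoop $H$ and $x \in H \setminus I$, then there is a
valuation $\sigma$ of $H$ with $I \subseteq \ker\sigma$ and
$0 < \sigma(x) < \infty$.
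\end{Lemma}
\Proof
Choose an ideal $M \supseteq I$ maximal subject to $x \notin M$. Every non-zero
ideal of $H/M$ contains the class of $x$. So $H/M$ is subdirectly irreducible
and decomposes as in (S2), with the class of $x$ in $T \setminus \{0\}$. Let
$\sigma$ be the quotient map followed by the map that fixes $T$ and sends
everything else to $\infty$. The latter map preserves $0$ and $+$, because $T$
is an ideal, and it preserves $v \to w$ when $w \in T$. If $w \notin T$ but
$v \to w \in T$, then $v \notin T$, so $v \to w \in T \cap F = \{0\}$, in
agreement with $\infty \to \infty = 0$.
\Done

This is enough for a first generalisation of unique halving. A map
$f : H \to H$ is \emph{compatible} if it preserves every congruence of $H$.
Every polynomial function, i.e., term function with parameters from $H$, is
compatible.

\begin{Theorem}\label{thm:compare}
Let $f$ be a compatible, order-reversing map on a hoop $H$. Then, for all
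$a, c \in H$,
\[
(a \to f(a)) + (f(c) \to c) \ \ge\ a \to c.
\]
In particular, $a \ge f(a)$ and $f(c) \ge c$ imply $a \ge c$, and $f$ has at
most one fixed point.
\end{Theorem}
\Proof
Write $r$ for the left-hand side and suppose $r \not\ge a \to c$. By
Lemma~\ref{lem:exist} and~(\ref{eq:strict}), some valuation has
$\sigma(r) < \sigma(a \to c) < \infty$. By~(\ref{eq:strict}) again,
$\sigma(a) < \sigma(c) < \infty$, so $c \to a \in \ker\sigma$. Modulo
$\ker\sigma$ we therefore have $c \equiv c \vee a$, and so
\[
f(a) \to f(c) \ \equiv\ f(a) \to f(c \vee a) \ =\ 0.
\]
Now $a + r + (f(a) \to f(c)) \ge c$, that is,
$r + (f(a) \to f(c)) \ge a \to c$. Applying $\sigma$ gives
$\sigma(r) \ge \sigma(a \to c)$, a contradiction.
\Done

Taking $f(y) = y \to x$ recovers unique halving and its two one-sided versions.
Taking $f(y) = (n-1)y \to x$ justifies the next definition.

\begin{Definition}
For $n \ge 1$, we write $x/n$ for the unique solution of $y = (n-1)y \to x$,
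when there is one. A hoop is \emph{rational} if $x/n$ exists for all $x$ and
$n$.
\end{Definition}

In any hoop in which $x/n$ exists,
\begin{equation}\label{eq:div}
y \ge x/n \quad\mbox{iff}\quad ny \ge x.
\end{equation}
Indeed, $ny \ge x$ says that $y \ge (n-1)y \to x$. Thus $n(x/n) \ge x$, which
gives one direction, and Theorem~\ref{thm:compare} gives the other. In a
rational hoop it follows that $x/n \le x$ and $(x/m)/n = x/(mn)$.

By uniqueness, hoop homomorphisms preserve whatever divisions exist. Ideals and
homomorphic images of rational hoops are rational, and rational hoops form a
variety when the divisions are added to the signature. If $G$ is divisible,
$G_{[0,u]}$ is rational and its divisions are those of $G$. Hence every segment
embeds in a rational segment.

\begin{Theorem}\label{thm:complete}
The logic $\LP$ is sound and complete for the bounded hoops in which $x/p$
exists for all $x$ and all $p \in \Pi$.
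\end{Theorem}
\Proof
Here $\otimes$ and $\multimap$ are interpreted as $+$ and $\to$, and a sequent
asserts that the sum of its antecedents is at least its conclusion. The two new
schemata express the two inequalities in the defining equation of $x/p$, so
soundness follows from that of $\LLi$. As in~\cite[Theorem 1]{AO}, the formulas
modulo interprovability form a bounded hoop. In it, $[\varphi/p]$ solves the
equation defining $[\varphi]/p$, so $[\varphi/p] = [\varphi]/p$. This hoop
therefore belongs to the stated class, and the assignment sending each variable
to its own class refutes every unprovable sequent.
\Done

\section{Amalgams and Inequalities}\label{sec:amalgams}

Let $A$ be a rational subhoop of hoops $B$ and $C$. We want to embed $B$ and
$C$ in one hoop so that $b \in B$ lies above $c \in C$ only when an element of
$A$ lies between them. We begin with segments, then pass to pairs of
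valuations, and finally assemble these pairs into a hoop.

\begin{Lemma}\label{lem:segments}
Let $S \ne \{0\}$ be a rational subhoop of segments $T_1$ and $T_2$. There are
a rational segment $T$ and embeddings $e_i : T_i \to T$ that agree on $S$.
Suppose also that $t_1 \in T_1$ and $t_2 \in T_2$ are given, that $t_1$ lies
below some element of $S$, and that no $s \in S$ has $t_1 \ge s \ge t_2$. Then
we can arrange that $e_1(t_1) < e_2(t_2)$.
\end{Lemma}
\Proof
We may assume $T_i = (G_i)_{[0,u_i]}$, with $G_i$ a totally ordered
$\Q$-vector space. Let $K_i$ be the subspace spanned by $S \cup \{u_i\}$. We
claim that $S$ is downward closed in $(K_i)_{\ge 0}$, and that there is an
isomorphism of ordered spaces $K_1 \to K_2$ fixing $S$ and sending $u_1$ to
$u_2$. The only non-zero idempotent of $T_i$ is $u_i$, so there are two cases.

Suppose $u_1 = u_2 = u \in S$. The group sum of $s, s' \in S \setminus \{u\}$
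is their hoop sum if the latter is not $u$, and is $u + ((s \to u) \to s')$
otherwise. Also $-s = -u + (s \to u)$. Hence each element of the subgroup
generated by $S$ is uniquely $ku + s$, with $k$ an integer and
$s \in S \setminus \{u\}$, and the order is lexicographic. This ordered group
is thus determined by the hoop $S$, and it meets $[0,u]$ in $S$. It is
divisible because $S$ is rational, so it is $K_i$.

Suppose instead that neither $u_i$ belongs to $S$. Then sums in $S$ never reach
the cap, so they are group sums, and $ns < u_i$ for all $s \in S$ and all $n$.
The group of differences $S - S$ is divisible. Its positive cone is $S$, since
$s' - s = s \to s'$ when $s' \ge s$. So $K_i = \Q u_i \oplus (S - S)$, ordered
lexicographically. This proves the claim.

Identify $K_1$ and $K_2$ with one space $K$, and write $u$ for $u_1 = u_2$. Put
\[
V = (G_1 \oplus G_2)/\{(k, -k) : k \in K\},
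\]
and regard $G_1$ and $G_2$ as subspaces of $V$ with intersection $K$. By a
\emph{cone} we mean a subset $P$ of $V$, closed under addition and non-negative
rational multiples, with $P \cap -P = \{0\}$. If $g_1 + g_2 = 0$ with
$g_i \in (G_i)_{\ge 0}$, then $g_1 = -g_2 \in K$ is both non-negative and
non-positive, so $g_1 = g_2 = 0$. Hence $P_0 = (G_1)_{\ge 0} + (G_2)_{\ge 0}$
is a cone.

If $P$ is a cone and $-v \notin P$, then $P + \Q_{\ge 0}v$ is a cone. So a
maximal cone containing $P_0$ totally orders $V$, extending the orders of $G_1$
and $G_2$. We take $T = V_{[0,u]}$.

For the last assertion, note that $t_1 - t_2 \notin P_0$. Otherwise
$t_1 - t_2 = g_1 + g_2$ with $g_i \in (G_i)_{\ge 0}$, and
$k = t_1 - g_1 = t_2 + g_2 \in K$ satisfies $t_1 \ge k \ge t_2 \ge 0$. The
claim then puts $k$ in $S$, contrary to hypothesis. So $t_1 \ne t_2$ in $V$,
and we may choose the maximal cone to contain $t_2 - t_1$.
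\Done

For a valuation $\rho$, let $S_\rho = \rho(\fin\rho)$ be the segment of its
finite values. If the domain of $\rho$ is rational, so is $S_\rho$.
Homomorphisms between segments will be extended by $\infty \mapsto \infty$.

\begin{Lemma}\label{lem:factor}
Let $\rho$ and $\rho'$ be valuations of a hoop $A$ with
$\ker\rho \subseteq \ker\rho'$. If some $x \in A$ has a finite non-zero value
under both, then $\rho' = h \circ \rho$ for a homomorphism
$h : S_\rho \to S_{\rho'}$.
\end{Lemma}
\Proof
By the homomorphism theorem it suffices to prove $\fin\rho = \fin\rho'$. Let
$y \in A$ and put $m = (x \to y) \to y$, so that $m \le x$. For
$\pi \in \{\rho, \rho'\}$, the value $\pi(m)$ is finite and so equals
$\pi(x \to y) \to \pi(y)$. If $\pi(y) = \infty$, then $\pi(x \to y) = \infty$,
because $x + (x \to y) \ge y$. Therefore
\[
\pi(m) =
\begin{cases}
0 & \mbox{if } \pi(y) = \infty,\\
\min(\pi(x), \pi(y)) & \mbox{otherwise.}
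\end{cases}
\]
Suppose $\rho(y) = \infty$ and $\rho'(y)$ is finite. Then $m$ and $y \to x$ lie
in $\ker\rho \subseteq \ker\rho'$. So $\rho'(y) \ge \rho'(x)$ and
$0 = \rho'(m) = \rho'(x)$, a contradiction. Suppose $\rho(y)$ is finite and
$\rho'(y) = \infty$. Then $m$ is congruent to $x$ or to $y$ modulo $\ker\rho$,
hence modulo $\ker\rho'$. This is impossible, since $\rho'(m) = 0$ while
$\rho'(x)$ and $\rho'(y)$ are non-zero.
\Done

\begin{Lemma}\label{lem:extend}
Let $A$ be a subhoop of $B$, $\rho$ a valuation of $A$, and $I$ an ideal of $B$
containing $\ker\rho$. Let $b \in B$, and let $L$ be a non-empty subset of
$S_\rho$ such that $b \to a \notin I$ whenever $a \in A$ and $\rho(a) \in L$.
Then there are a valuation $\sigma$ of $B$ in a segment $T$ and a homomorphism
$h : S_\rho \to T$ with
\[
I \subseteq \ker\sigma, \qquad \sigma|_A = h \circ \rho, \qquad
\sigma(b) < h(l) \mbox{ for all } l \in L.
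\]
\end{Lemma}
\Proof
For $l \in L$, choose $a_l \in A$ with $\rho(a_l) = l$. Since
$b \to a_l \notin I$, we have $a_l \notin I$ and so $l \ne 0$.
Lemma~\ref{lem:exist} and~(\ref{eq:strict}) give a valuation $\sigma_l$ of $B$
with $I \subseteq \ker\sigma_l$ and $\sigma_l(b) < \sigma_l(a_l) < \infty$. By
Lemma~\ref{lem:factor}, $\sigma_l|_A = h_l \circ \rho$ for some homomorphism
$h_l$. If $l' \le l$ in $L$, then
\[
\sigma_{l'}(b) < h_{l'}(l') \le h_{l'}(l).
\]
As $L$ is a chain, some ultrafilter on $L$ contains all the sets
$\{l' \in L : l' \le l\}$ for $l \in L$. Let $\sigma$ be the limit of the
$\sigma_l$ and put $h(s) = [h_l(s)]$.
\Done

In the next two lemmas, $A$ is a rational subhoop of hoops $B$ and $C$. A
\emph{match} is a pair $(\sigma, \tau)$ of valuations of $B$ and $C$,
respectively, in the same rational segment, such that $\sigma|_A = \tau|_A$ and
at least one of $\sigma$ and $\tau$ takes a finite non-zero value.

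\begin{Lemma}\label{lem:witness}
Let $I$ and $J$ be ideals of $B$ and $C$ with $I \cap A = J \cap A$, and let
$x \in B \setminus I$. There is a match $(\sigma, \tau)$ with
$I \subseteq \ker\sigma$, $J \subseteq \ker\tau$ and $0 < \sigma(x) < \infty$.
\end{Lemma}
\Proof
Take $\sigma$ from Lemma~\ref{lem:exist} and put $\rho = \sigma|_A$.
By~(\ref{eq:cep}), the ideal $J' = \Gen{J \cup \ker\rho}$ of $C$ meets $A$ in
$\ker\rho$. If $S_\rho = \{0\}$, let $\tau$ be the indicator of $J'$ and
enlarge the segment of $\sigma$ to a rational one.

Otherwise, apply Lemma~\ref{lem:extend} to the hoop $C$, the ideal $J'$, the
element $0$ and $L = S_\rho \setminus \{0\}$. We obtain a valuation $\tau$ of
$C$ with $J' \subseteq \ker\tau$ and $\tau|_A = h \circ \rho$, where $h(s) > 0$
for $s \ne 0$. Thus $h$ is injective. Identify $S_\rho$ with its image, and
compose $\sigma$ and $\tau$ with the embeddings of Lemma~\ref{lem:segments}.
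\Done

The following lemma is the heart of the argument.

\begin{Lemma}\label{lem:separate}
Let $b \in B$ and $c \in C$, and suppose that no $a \in A$ has $b \ge a \ge c$.
Then there is a match $(\sigma, \tau)$ with $\sigma(b) < \tau(c)$.
\end{Lemma}
\Proof
The set $U = \{u \in A : u \le b\}$ contains $0$ and is closed under $\vee$. By
hypothesis, $u \to c \ne 0$ for every $u \in U$. Choose an ideal $J$ of $C$
maximal subject to containing none of these elements $u \to c$.

For each $u \in U$, Lemma~\ref{lem:exist} gives a valuation $\tau_u$ of $C$
with $J \subseteq \ker\tau_u$ and $\tau_u(u) < \tau_u(c) < \infty$. Let $\tau$
be their limit along an ultrafilter on $U$ containing all the sets
$\{v \in U : v \ge u\}$ for $u \in U$. Then
\begin{equation}\label{eq:below}
\tau(u) < \tau(c) < \infty \quad\mbox{for all } u \in U.
\end{equation}
So $\ker\tau$ contains $J$ and none of the $u \to c$, whence $\ker\tau = J$.
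Put $\rho = \tau|_A$, $S = S_\rho$ and $K = \ker\rho = J \cap A$.

\smallskip\noindent
\emph{Case 1: $S = \{0\}$.} Here $\rho$ is the indicator of $K$, and
$U \subseteq K$ by~(\ref{eq:below}). Let $I = \Gen{K \cup \{b\}}$ in $B$. If
$a \in I \cap A$, then $a \le k + nb$ for some $k \in K$ and $n \ge 1$, so
$k \to a \le nb$. The element $(k \to a)/n$ exists in $A$, and
by~(\ref{eq:div}) it lies below $b$. It therefore belongs to $U \subseteq K$.
Hence $k \to a \in K$, and so $a \in K$. Thus $I \cap A = K$, and the indicator
$\sigma$ of $I$ agrees with $\tau$ on $A$. We have
$\sigma(b) = 0 < \tau(c) < \infty$, and it remains only to enlarge the segment
of $\tau$ to a rational one.

\smallskip\noindent
\emph{Case 2: $S \ne \{0\}$.} Put $L = \{s \in S : s \ge \tau(c)\}$. We first
show that
\begin{equation}\label{eq:close}
\mbox{if $0 \ne s \in S$, then $\rho(u) + ns \in L$ for some $u \in U$ and
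$n \ge 1$.}
\end{equation}
Choose $a \in A$ with $\rho(a) = s$. As $a \notin J$, maximality gives
$u \to c \le j + na$ for some $u \in U$, $j \in J$ and $n \ge 1$. Then
$c \le u + j + na$, so $\tau(c) \le \rho(u) + ns$. The right-hand side lies in
$S$ by~(\ref{eq:below}). This proves~(\ref{eq:close}), and shows that $L$ is
non-empty.

Let $I = \Gen{K}$ in $B$. Suppose $\rho(a) \in L$ and $b \to a \in I$. Then
$k + b \ge a$ for some $k \in K$, so $k \to a \in U$. But
$\rho(k \to a) = \rho(a) \ge \tau(c)$, contradicting~(\ref{eq:below}). So
Lemma~\ref{lem:extend} applies. It gives a valuation $\sigma$ of $B$ with
$\sigma|_A = h \circ \rho$ and $\sigma(b) < h(l)$ for all $l \in L$.

The homomorphism $h$ is injective. For if $h(s) = 0$ with $s \ne 0$, then
taking $u$ and $n$ from~(\ref{eq:close}) would give
\[
\sigma(b) < h(\rho(u) + ns) = \sigma(u) \le \sigma(b).
\]
Identify $S$ with $h(S)$. Then $\sigma(b)$ lies below an element of $S$, and no
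$s \in S$ has $\sigma(b) \ge s \ge \tau(c)$. Lemma~\ref{lem:segments}, with
$t_1 = \sigma(b)$ and $t_2 = \tau(c)$, gives the required match.
\Done

To assemble the matches we use a variant of the poset product of Jipsen and
Montagna~\cite{JM}. Let $(P, <)$ be a strict partial order, and let $T_p$ be a
rational segment for each $p \in P$. Let $D$ be the set of all
$f \in \prod_{p} T_p^\infty$ such that, for every $p$,
\begin{equation}\label{eq:D}
f(p) = \infty \quad\mbox{iff}\quad 0 < f(q) < \infty \mbox{ for some } q > p.
\end{equation}
Define $0$, $+$ and the order pointwise, and put
\begin{equation}\label{eq:imp}
(f \to g)(p) =
\begin{cases}
\infty & \mbox{if $f(q) < g(q)$ for some $q > p$,}\\
f(p) \to g(p) & \mbox{otherwise.}
\end{cases}
\end{equation}

\begin{Lemma}\label{lem:product}
With these operations, $D$ is a rational hoop.
\end{Lemma}
\Proof
Let $f, g \in D$. We use three observations.
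\begin{enumerate}
\item[(a)] The value $f(p)$ is finite iff $f$ vanishes at all $q > p$. This
follows from~(\ref{eq:D}) and transitivity.
\item[(b)] If $f(q) < g(q)$, then $f(r) < g(r) < \infty$ for some $r \ge q$.
Indeed, if $g(q) = \infty$, choose $r > q$ with $0 < g(r) < \infty$; then
$f(r) = 0$ by (a).
\item[(c)] The second clause of~(\ref{eq:imp}) always gives a finite value.
Otherwise $f(p) < g(p) = \infty$, and (b) would put us in the first clause.
\end{enumerate}

\emph{Closure.} Clearly $0 \in D$. If $0 < (f+g)(q) < \infty$ for some $q > p$,
then $(f+g)(p) = \infty$ by (a). Conversely, suppose $(f+g)(p) = \infty$, say
$f(p) = \infty$, and choose $q > p$ with $0 < f(q) < \infty$. If $g(q)$ is
finite, then $f + g$ is finite and non-zero at $q$. If not, (b) supplies such a
point above $q$. So $f + g \in D$. By (a), $f \to g$ is finite and non-zero at
$r$ iff $f(r) < g(r) < \infty$. Together with (b) and (c), this shows that
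$f \to g \in D$.

\emph{Residuation.} We have $(f \to g)(p) \ge f(p) \to g(p)$ everywhere, so
$e \ge f \to g$ implies $e + f \ge g$. Conversely, let $e \in D$ satisfy
$e + f \ge g$. Where the first clause of~(\ref{eq:imp}) applies, $e(q) \ne 0$
for some $q > p$, so $e(p) = \infty$. Where the second applies,
$e(p) \ge f(p) \to g(p)$ by residuation in $T_p^\infty$. Thus $e \ge f \to g$.

\emph{Natural order.} Let $f \le g$. We know that $f + (f \to g) \ge g$, so
equality holds wherever $g(p) = \infty$. If $g(p)$ is finite, then $f$ and $g$
vanish above $p$, and the value at $p$ is $f(p) + (f(p) \to g(p)) = g(p)$.

\emph{Division.} Given $f \in D$ and $n \ge 2$, put $g(p) = f(p)/n$, with
$\infty/n = \infty$. Then $g$ is zero, or infinite, exactly where $f$ is, so
$g \in D$. Moreover, $(n-1)g(q) < f(q)$ iff $0 < f(q) < \infty$. Hence the
first clause of~(\ref{eq:imp}) applies to $(n-1)g \to f$ exactly where $f$ is
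infinite. It follows that $(n-1)g \to f = g$.
\Done

\begin{Theorem}\label{thm:amalgam}
Let $A$ be a rational subhoop of hoops $B$ and $C$. There are a rational hoop
$D$ and embeddings $\beta : B \to D$ and $\gamma : C \to D$, agreeing on $A$,
such that for all $b \in B$ and $c \in C$,
\[
\beta(b) \ge \gamma(c) \quad\mbox{iff}\quad
b \ge a \ge c \mbox{ for some } a \in A,
\]
and likewise with the inequalities reversed. In particular, rational hoops have
the superamalgamation property.
\end{Theorem}
\Proof
Choose a match for each triple $(I, J, x)$ as in Lemma~\ref{lem:witness}, and
one for each pair $(b, c)$ as in Lemma~\ref{lem:separate}. Do the same with the
roles of $B$ and $C$ exchanged. Let $P$ be the set of chosen matches
$p = (\sigma_p, \tau_p)$, and let $T_p$ be the segment of $p$. Define
\[
p < q \quad\mbox{iff}\quad
\fin\sigma_p \subseteq \ker\sigma_q \mbox{ and }
\fin\tau_p \subseteq \ker\tau_q.
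\]
This relation is transitive because $\ker\pi \subseteq \fin\pi$ for every
valuation $\pi$. It is irreflexive because a match takes a finite non-zero
value. Let $D$ be the hoop of Lemma~\ref{lem:product}, and put
$\beta(x)(p) = \sigma_p(x)$ for $x \in B$ and $\gamma(x)(p) = \tau_p(x)$ for
$x \in C$. These maps agree on $A$. By symmetry, we need only check that
$\beta$ is an embedding into $D$.

If $0 < \sigma_q(x) < \infty$ for some $q > p$, then $\sigma_p(x) = \infty$ by
the definition of $<$. Conversely, suppose $\sigma_p(x) = \infty$. The ideals
$\fin\sigma_p$ and $\fin\tau_p$ have the same intersection with $A$, and the
match $q$ chosen for $(\fin\sigma_p, \fin\tau_p, x)$ satisfies $q > p$ and
$0 < \sigma_q(x) < \infty$. Thus $\beta(x) \in D$.

Clearly $\beta$ preserves $0$ and $+$. If $\sigma_p(x \to y) = \infty$,
then~(\ref{eq:D}) and~(\ref{eq:strict}) give $q > p$ with
$\sigma_q(x) < \sigma_q(y)$, so $(\beta(x) \to \beta(y))(p) = \infty$. If
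$\sigma_p(x \to y)$ is finite, then for all $q > p$ we have
$\sigma_q(x \to y) = 0$ and hence $\sigma_q(x) \ge \sigma_q(y)$. So
\[
(\beta(x) \to \beta(y))(p) = \sigma_p(x) \to \sigma_p(y) = \sigma_p(x \to y).
\]
Thus $\beta$ is a homomorphism. For $x \ne 0$, the match chosen for
$(\{0\}, \{0\}, x)$ shows that $\beta(x) \ne 0$, so $\beta$ is injective.

Finally, $b \ge a \ge c$ gives
$\beta(b) \ge \beta(a) = \gamma(a) \ge \gamma(c)$. If there is no such $a$, the
match chosen for $(b, c)$ shows that $\beta(b) \not\ge \gamma(c)$. The reversed
statement is symmetric.
\Done

If $B$ and $C$ are bounded with the same element $1 \in A$, we may take $D$
bounded and the embeddings to preserve $1$. For $e = \beta(1) = \gamma(1)$ is
idempotent, so $\{d \in D : d \le e\}$ is an ideal. It is a bounded rational
hoop containing both images.

\begin{Corollary}\label{cor:embed}
Every hoop embeds in a rational hoop. Every bounded hoop embeds, preserving
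$1$, in a bounded rational hoop.
\end{Corollary}
\Proof
Take $A = C = \{0\}$ in the theorem. In the bounded case, restrict to the
elements below $\beta(1)$.
\Done

\section{Uniqueness and Definability}\label{sec:main}

Let $\bar x$, $y$, $\bar z$, $y'$, $\bar z'$ be disjoint lists of variables,
where $y$ and $y'$ are single variables. A set of equations
$\Sigma(\bar x, y, \bar z)$ \emph{determines $y$ from $\bar x$} in a hoop if any
two solutions there that agree on $\bar x$ also agree on $y$. Solutions need
not exist, and $\bar z$ need not be determined. Inequalities are allowed in
$\Sigma$, since $s \ge t$ is the equation $s \to t = 0$.

\begin{Theorem}\label{thm:main}
Let $\Sigma(\bar x, y, \bar z)$ and $\Sigma'(\bar x, y', \bar z')$ be sets of
hoop equations.
\begin{enumerate}
\item[(i)] $\Sigma \cup \Sigma'$ implies $y \ge y'$ in every hoop iff there is
a rational term $t(\bar x)$ such that $\Sigma \cup \Sigma'$ implies
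$y \ge t(\bar x) \ge y'$ in every rational hoop.
\item[(ii)] $\Sigma$ determines $y$ from $\bar x$ in every hoop iff there is a
rational term $t(\bar x)$ such that $\Sigma$ implies $y = t(\bar x)$ in every
rational hoop.
\end{enumerate}
Both parts also hold for equations between rational terms, with ``every hoop''
read as ``every rational hoop''. All these statements hold for bounded hoops as
well, with $1$ allowed in the equations and in $t$.
\end{Theorem}
\Proof
In both parts, the implication from right to left follows from
Corollary~\ref{cor:embed}. For the converses we use the hypotheses only in
rational hoops, so the equations may contain divisions.

(i) Let $E$ be the algebra presented, in the variety of rational hoops, by the
generators $\bar x, y, \bar z, y', \bar z'$ and the relations
$\Sigma \cup \Sigma'$. Let $A$ consist of the values in $E$ of the rational
terms in $\bar x$. Apply Theorem~\ref{thm:amalgam} with $B = C = E$. In $D$,
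the tuple $(\beta\bar x, \beta y, \beta\bar z)$ satisfies $\Sigma$, the tuple
$(\gamma\bar x, \gamma y', \gamma\bar z')$ satisfies $\Sigma'$, and
$\beta\bar x = \gamma\bar x$. The hypothesis gives $\beta(y) \ge \gamma(y')$.
Hence $y \ge t(\bar x) \ge y'$ holds in $E$ for some rational term $t$. Every
solution of $\Sigma \cup \Sigma'$ in a rational hoop is the image of the
generators under a homomorphism from $E$, so it satisfies the same
inequalities.

(ii) Apply (i) with $\Sigma' = \Sigma(\bar x, y', \bar z')$. A solution of
$\Sigma$ becomes a solution of $\Sigma \cup \Sigma'$ on setting $y' = y$ and
$\bar z' = \bar z$. It therefore satisfies $y \ge t(\bar x) \ge y$.

In the bounded case, present $E$ as a bounded rational hoop and allow $1$ in
the terms defining $A$. Then use the bounded form of
Theorem~\ref{thm:amalgam} noted after its proof.
\Done

\section{Further Consequences}\label{sec:consequences}

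Theorem~\ref{thm:compare} says that an order-reversing equation has at most one
solution. For equations given by terms, we can now supply the solution.

\begin{Theorem}\label{thm:solve}
Let $F(\bar x, y)$ be a rational term that is order-reversing in $y$ in every
rational hoop. There is a rational term $t(\bar x)$ that, in every rational
hoop, gives the unique solution of $y = F(\bar x, y)$.
\end{Theorem}
\Proof
We suppress $\bar x$. Quotient maps preserve division, so $F$ is compatible. By
Theorem~\ref{thm:compare}, the conditions $y \ge F(y)$ and $F(y') \ge y'$ imply
$y \ge y'$. Let $t$ be given by Theorem~\ref{thm:main}(i). The first condition
is always satisfied by $y = F(0)$, and the second by $y' = 0$. Hence, in every
rational hoop,
\begin{equation}\label{eq:cut}
w \ge F(w) \mbox{ implies } w \ge t, \qquad
F(w) \ge w \mbox{ implies } t \ge w.
\end{equation}

There is an integer $k \ge 0$, depending only on $F$, such that $v \le w + e$
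and $w \le v + e$ imply $F(v) \le F(w) + ke$. This holds for all rational
terms, by induction. The constant is $1$ for $y$ and $0$ for the other atomic
terms. The constants of the two arguments are added for $+$ and, by
residuation, for $\to$. By~(\ref{eq:div}), division leaves the constant
unchanged.

Suppose $t \ne F(t)$ for some values of $\bar x$ in a rational hoop. By
Lemma~\ref{lem:exist} and~(\ref{eq:strict}), some valuation $\sigma$ gives $t$
and $F(t)$ distinct finite values. After factoring out $\ker\sigma$, they are
distinct elements of an ideal $T$ that is a rational segment. Calculating in
its ordered group, put $e = |t - F(t)|/(k+1)$, a non-zero element of $T$.

If $t < F(t)$, let $w = t + e$. Then $F(w) \le F(t)$, so $F(w) \in T$, and
$F(w) \ge F(t) - ke = w > t$. If $t > F(t)$, let $w = t - e$. Then
$F(w) \le F(t) + ke = w < t$. Either case contradicts~(\ref{eq:cut}).
\Done

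The hypothesis holds, for instance, whenever every occurrence of $y$ is
negative, i.e., lies in the left argument of an odd number of implications.
Thus adjoining solutions of the equations $y = (n-1)y \to x$ solves all such
equations at once.

Finally we return to the logics, and show that no prime can be left out.

\begin{Theorem}\label{thm:craig}
The logic $\LP$ has Craig interpolation iff $\Pi$ contains every prime.
Likewise, Theorem~\ref{thm:main}(ii) remains true with the divisions in $t$
restricted to primes in $\Pi$ iff $\Pi$ contains every prime.
\end{Theorem}
\Proof
Suppose $\Pi$ contains every prime. Since $(x/m)/n = x/(mn)$ in rational hoops,
every rational term is equivalent to one using only prime divisions. The same
identity, applied in a rational extension, shows that a hoop with all prime
divisions is rational. So by Theorem~\ref{thm:complete}, $\LP$ is sound and
complete for bounded rational hoops. Given a provable sequent
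$\varphi \vdash \psi$, let $\bar x$ list the common variables and apply
Theorem~\ref{thm:main}(i) to $\{y = \varphi\}$ and $\{y' = \psi\}$, with $y$
and $y'$ fresh. The resulting term is an interpolant.

Now suppose $p \notin \Pi$ is prime. The elements of $\Q_{[0,1]}$ with
denominator prime to $p$ are closed under all the operations of $\LP$. So no
term $t(x)$ in these operations has $t(1) = 1/p$. Put $f(y) = (p-1)y \to x$.
The equation $y = f(y)$ determines $y$ from $x$ in every hoop, and its solution
at $x = 1$ is $1/p$. Hence the restricted form of Theorem~\ref{thm:main}(ii)
fails. Furthermore, Theorem~\ref{thm:compare} and residuation give
\[
y + (y \to f(y)) \ \ge\ (f(z) \to z) \to z
\]
in every hoop, so the corresponding sequent is provable in $\LP$. In
$\Q_{[0,1]}$, at $x = 1$ and $y = z = 1/p$, both sides equal $1/p$. An
interpolant $t(x)$ would therefore have $t(1) = 1/p$.
\Done

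In particular, $\CLi$ lacks Craig interpolation, and acquires it when division
by the odd primes is added.

\section{Final Remarks}\label{sec:final}

The idea that division is what many-valued logic needs for interpolation and
definability, together with the need for every prime, goes back to Baaz and
Veith~\cite{BV}. Gerla~\cite{Gerla} developed rational {\L}ukasiewicz logic and
its algebras, from which we borrow the word ``rational''. Besides
\cite{Caicedo,CKM}, related results include those of Montagna~\cite{Montagna}
on extensions of H\'ajek's basic logic and of Campercholi, Casta\~no, D\'{\i}az
Varela and Gispert~\cite{CCDG} on abelian $\ell$-groups and perfect
MV-algebras. The algebras in these results on division are subdirect products
of chains. Roots in general hoops are studied in~\cite{MM}, where an extremal
property is part of the definition of a square root, so that uniqueness is
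built in.

Several of our methods adapt existing ones. Arthan and Oliva~\cite{AOpocrims}
use the Blok--Ferreirim decomposition to verify hoop identities, and our
valuations are a way of packaging that decomposition. The link between
superamalgamation and interpolation, and the construction of an amalgam from
pairs of filters that agree on the common subalgebra, come from Maksimova's
work on Heyting algebras~\cite{Maksimova}. The cone argument in
Lemma~\ref{lem:segments} is the standard way of amalgamating ordered abelian
groups; compare~\cite{Pierce}. The step specific to the present problem is
Lemma~\ref{lem:separate}, which finds matching valuations that separate two
given elements of arbitrary hoops.

For a finite set $\Sigma$ of hoop equations, it is decidable whether $\Sigma$
determines $y$ in every hoop, because hoops are finitely axiomatised and are
generated as a quasivariety by their finite members~\cite{BF}. When it does, a
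term $t$ can be found by enumerating equational proofs. Our argument gives no
bound on the size of $t$, and it would be useful to have one.

\end{document}
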